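# Convergence of the Variational Iterative Rotation Algorithm: Kicked Tops with Unrestricted Angles Approach the Parisi Energy at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variational Iterative Rotation Algorithm (VIRAL) is a classical counterpart of the Quantum Approximate Optimization Algorithm, in which kicked tops are steered by two global angles per layer. We prove that on the Sherrington-Kirkpatrick model its optimal energy density at depth $p$ is within $O(p^{-1/750})$ of the Parisi value. The thermodynamic limit is taken first, and the angles are independent of the instance and its size but unrestricted in magnitude. The proof uses the recent theorem that the zero-temperature Parisi measure has full support. Spin echoes turn the dynamics into a nonlinear power method, which at every stage either is unstable or gains energy at the Parisi rate. The same echoes give two results without a rate. For Max-Cut on regular graphs of large girth, VIRAL converges to the optimum over all spin-flip-odd local algorithms. For finite mixed spin glasses with a two-body term, it approximates every smooth Lipschitz message passing algorithm that starts from a constant vector.

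## 1. Introduction

Many heuristics for combinatorial optimization drive an Ising spin glass with a few global controls. The best known is the Quantum Approximate Optimization Algorithm (QAOA) [2]. On the Sherrington-Kirkpatrick (SK) model it was conjectured to approach the Parisi ground state energy as the depth $p$ grows [3], and a recent preprint proves this with no bound on the depth [4]. Replacing the qubits by classical tops gives the mean-field algorithm of Ref. [5]. Its variational form, VIRAL, was introduced by Morone, Kent and Sels [1]. Their simulations indicate that it approaches the Parisi value like $1/p$ and outperforms QAOA, on SK and on Max-Cut [1,6,7]. These findings underlie an argument against quantum advantage, but convergence at large depth is an extrapolation. How close the mean-field dynamics can come to the algorithmic threshold of a spin glass is listed as open in Ref. [8].

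Algorithms that may store and process arbitrary vectors are better understood. Following Subag [9], near ground states were found by incremental message passing [10,11] and by Hessian ascent [12], and $O(1/\varepsilon)$ matrix-vector products now suffice for accuracy $\varepsilon$ [13]. These results assume that the Parisi measure has full support, which has since been proved in the preprints [14–16]. They do not apply to VIRAL. A top has two degrees of freedom, evolves reversibly, and receives no noise. Its only on-site control is a rigid rotation.

In this work we prove that VIRAL nevertheless reaches the Parisi energy to accuracy $\varepsilon$ at a depth polynomial in $1/\varepsilon$, provided large angles are allowed. To our knowledge this is the first convergence rate for a protocol of QAOA type on the SK model, classical or quantum. We also identify the infinite-depth value of VIRAL on large-girth Max-Cut, and show that it matches message passing on mixed spin glasses with a two-body term. Section 2 states the results and Section 3 explains the mechanism. Complete proofs are in the Supplementary Material.

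## 2. The algorithm and its limiting performance

The SK cost function is $H(z)=\sum_{i<j}J_{ij}z_iz_j$, with independent centered Gaussian couplings of variance $1/N$. Its minimum over $[-1,1]^N$ is attained at an Ising configuration. Divided by $N$, the minimum tends to $-P_*$, where $P_*\approx0.7632$.

VIRAL evolves $N$ unit vectors according to

$$
\mathbf s_i(0)=(\cos\alpha,\,0,\,\omega_i\sin\alpha),\qquad
\mathbf s_i(n)=R_x(\beta_n)R_z(\gamma_nh_i)\,\mathbf s_i(n-1),\tag{1}
$$

where $h=\nabla H(s^z(n-1))$ is the local field. For spin glasses $\omega_i=1$. The optimal energy density at depth $p$ is

$$
e_p=\inf_{\alpha,\gamma,\beta}\ \lim_{N\to\infty}\frac{\langle H(s^z(p))\rangle_J}{N},
$$

where the infimum runs over all of $\mathbb R^{2p+1}$.

**Theorem 1.** *There is an absolute constant $C$ such that, for the SK model and every $p\ge1$,*

$$
-P_*\le e_p\le-P_*+Cp^{-1/750}.
$$

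*Moreover, there are depth-$p$ angles, independent of $N$ and $J$, for which both $s^z(p)$ and $\operatorname{sign}s^z(p)$ have energy density at most $-P_*+Cp^{-1/750}$ with probability tending to one.*

The proof takes the full-support theorem [15, Theorem 1.3] as an input. The exponent is not optimized, and we do not prove the $1/p$ law observed in Ref. [1]. Our angles $\gamma_n$ are very large, and we do not bound them or the required $N$. A large rotation can be split into many small ones, so convergence also holds under the constraint $|\gamma_n|\le1$, but then we obtain no rate.

For Max-Cut on a $d$-regular graph, $J$ is the adjacency matrix and the $\omega_i$ are independent fair signs. At girth at least $2p+2$, the expected cut fraction $\frac12-\frac12\mathbb E[s_i^zs_j^z]$, for adjacent $i,j$, equals its value on the infinite tree [7]. Let $c_p(d)$ be its supremum over the angles.

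To define the comparison class, give the vertices of the tree independent uniform labels in $[-1,1]$. An *odd local rule* assigns $\pm1$ to each vertex through a measurable function of the isomorphism class of its labeled ball of some fixed radius. The function must change sign when all labels do. Let $\mathrm{LOC}_d$ be the supremum of the cut fractions of such rules.

**Theorem 2.** *For every $d\ge3$, $\lim_{p\to\infty}c_p(d)=\mathrm{LOC}_d$.*

On the tree, VIRAL therefore approaches the 2RSB bound discussed in Ref. [1] if and only if odd local rules do.

Finally, let $H$ be the mixed spin glass of Ref. [11], with covariance $\mathbb E\,H(z)H(z')=N\xi(z\cdot z'/N)$. Denote by $\mathrm{ALG}$ the infimum of the extended Parisi functional defined there. For even mixtures it is a barrier for all algorithms that are Lipschitz in the disorder [18].

**Theorem 3.** *Let $\xi(t)=\sum_{k=2}^{k_0}c_k^2t^k$ with $c_2\ne0$. Suppose $m\in[-1,1]^N$ is computed from the all-ones vector by a fixed finite sequence of evaluations of $\nabla H$ and of smooth Lipschitz coordinatewise maps. For every $\varepsilon>0$, some fixed schedule satisfies $|s^z(p)-m|^2\le\varepsilon N$ with probability tending to one. Moreover, if the infimum defining $\mathrm{ALG}$ is attained, then $\lim_pe_p\le-\mathrm{ALG}$.*

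Since $H$ and $-H$ have the same law, and reversing the $\gamma_n$ exchanges them in Eq. (1), we maximize the spin glass energies from now on.

## 3. Reduction to a nonlinear power method

Near the equatorial point $(1,0,0)$ the dynamics is linear. A nonlinearity can be produced by a spin echo [19]. A strong $z$-rotation spreads the tops around the equator, a weak kick tilts each by the sine of its azimuth, and the opposite $z$-rotation refocuses them. The refocusing fails by an amount proportional to $J\sin(kh)$, with an adjustable frequency $k$.

To state this precisely, let $\mathsf J$ be a bounded operator on the space $L^2$ of a probability space, and let $\omega$ take values $\pm1$. Equation (1) then makes sense with $h=\mathsf Js^z$. We write $\|\cdot\|$ for both the $L^2$ norm and the operator norm. A *sine sum* with $M$ terms is a function $O(y)=\sum_{j\le M}c_j\sin(k_jy)$.

**Lemma 1.** *Start from $h=\mathsf J\omega$ and apply finitely many moves of two kinds:*

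- *(a) $h\mapsto P(\mathsf J)h$ for a real polynomial $P$, at cost $1+\deg P$;*
- *(b) $h\mapsto\mathsf J^2O(h)$ for a sine sum with $M$ terms, at cost $1+M$.*

*If the total cost is $L$, then $\sin h$ is an $L^2$ limit of VIRAL outputs $s^z$ of depth at most $C(L+1)$, where $C$ is absolute.*

The depth does not depend on the accuracy of this limit. Accuracy is paid for in the size of the angles.

### 3.1 Effective dynamics

The thermodynamic limit of the SK model has this operator form. Take a separable probability space carrying an infinite-dimensional closed space $\mathcal G$ of centered, jointly Gaussian variables. Let it also carry independent *seeds*, independent of $\mathcal G$, each distributed as $\sqrt2\sin\Theta$ with $\Theta$ a uniform angle. Fix an isometry $\Lambda$ of $L^2$ onto $\mathcal G$ and put

$$
\mathsf J=\Lambda+\Lambda^*,\qquad\|\mathsf J\|\le2,\qquad\mathcal E(z)=\tfrac12\langle z,\mathsf Jz\rangle .
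$$

A *program* is a finite list of variables. Each is the constant $1$, or $\mathsf J$ applied to an earlier variable, or a $C^1$ Lipschitz function of earlier variables. A *seeded* program may also use seeds.

Suppose $\mathsf J$ has been applied to $x_1,\dots,x_k$. By induction, every variable $x$ is a $C^1$ Lipschitz function $f$ of the seeds and of $\Lambda x_1,\dots,\Lambda x_k$. Indeed, Gaussian integration by parts gives

$$
\mathsf Jx=\Lambda x+\sum_j\mathbb E[\partial_jf]\,x_j,\tag{2}
$$

where $\partial_j$ differentiates in $\Lambda x_j$. The two terms are the Gaussian field and the Onsager reaction of approximate message passing. The state evolution theorem ([17]; [11, Proposition 3.1]) thus takes the following form.

**State evolution.** *Run an unseeded program in $\mathbb R^N$, with the SK matrix in place of $\mathsf J$. The joint empirical law of the coordinates of its variables converges in probability, in the Wasserstein distance $W_2$, to their joint law in $L^2$.*

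VIRAL is such a program, after a cutoff away from the unit sphere, so its energy density tends to $\mathcal E(s^z(p))$. Also, $\mathcal E(z)\le P_*$ for any variable $z$ of an unseeded program with $|z|\le1$.

The single-spin equation of Ref. [1] keeps only the first term of Eq. (2). We need the second as well, since $\mathcal E(z)=\langle z,\Lambda^*z\rangle$.

### 3.2 Instability or growth

We use Lemma 1 to run a generalized power method [20],

$$
m\mapsto\psi(Am),
$$

where $A$ is a positive semidefinite polynomial in $\mathsf J$, close to $\mathsf J+3$ on most of the spectrum. The function $\psi$ is a smoothed monotone rearrangement. It gives the new iterate approximately the law of the Parisi martingale at a time $t$.

If the linearized iteration is unstable, a small perturbation produces a definite gain in a Lyapunov function, as in the escape from saddle points [21]. If it is stable, we show that increasing $t$ raises the Lyapunov function at the rate needed to end at the Parisi value. The unstable case can occur only polynomially often, and increasing $t$ uses no layers. The iteration never has to track a prescribed trajectory, so errors add instead of multiplying. The directions used to test stability are inspired by Refs. [9,10,12].

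## 4. Conclusion

Classical kicked tops with global, open-loop controls of unrestricted size approach the SK ground state energy at a polynomial rate. On large-girth regular graphs they match every odd local rule, and on finite mixed spin glasses with a two-body term they match message passing. Neither feedback nor external noise is needed for these limits.

Our schedules differ greatly from the smooth ones found by backpropagation in Ref. [1]. It remains open whether those converge, whether the $1/p$ law holds, and whether Theorem 3 extends to models with no two-body term.

---

# Supplementary Material

## S1. Spin echoes: proof of Lemma 1

We take three successive limits, each at a fixed number of layers.

**Kicked rotors.** Consider configurations $(x,y,z)$ indexed by $\delta\to0$, such that $x+iy\to e^{i\theta}$ and $z/\delta\to v$ in $L^2$. For $\alpha=\delta$, the initial configuration has $(\theta,v)=(0,\omega)$.

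A layer with $(\gamma,\beta)=(g/\delta,0)$ multiplies $x+iy$ by $\exp(ig\mathsf Jz/\delta)$. A layer $(0,\delta b)$ sends $(y,z)$ to $(y\cos\delta b-z\sin\delta b,\ y\sin\delta b+z\cos\delta b)$. In the limit these act as a drift and a kick,

$$
\mathsf D(g):\ \theta\mapsto\theta+g\mathsf Jv,\qquad\mathsf K(b):\ v\mapsto v+b\sin\theta .
$$

A final layer $(g/\delta,\pi/2)$ has limiting output $\sin(\theta+g\mathsf Jv)$.

**Echoes.** Now consider rotor states indexed by a new $\delta\to0$, with $\theta/\delta\to u$ and with second component tending to $v$. The sequence $\mathsf D(k),\mathsf K(-\delta c/k),\mathsf D(-k)$ acts exactly as

$$
(\theta,v)\mapsto(\theta+\delta c\,\mathsf Js,\ v-\delta cs/k),\qquad s=\sin(\theta+k\mathsf Jv).
$$

Also $\delta^{-1}\sin\theta\to u$ in $L^2$, by the Lipschitz property of the sine and dominated convergence. Hence $\mathsf D(\delta g)$, $\mathsf K(b/\delta)$ and the echo become the gates

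$$
u\mapsto u+g\mathsf Jv,\qquad v\mapsto v+bu,\qquad u\mapsto u+c\,\mathsf J\sin(k\mathsf Jv).
$$

Each uses at most three layers. The initial state is $(0,\omega)$ and the output is $\sin(g\mathsf Jv)$.

**Erasure.** Multiplying $u$ or $v$ by a nonzero constant is equivalent to changing the parameters of the later gates and of the output, so it uses no layers. The output is continuous in these constants. In the limit we may therefore also multiply $u$ or $v$ by zero.

Represent the field $h$ by a state $(0,v)$ with $h=\mathsf Jv$. For move (b), $M$ echoes give $u=\mathsf JO(h)$. We erase $v$, add $u$ to it, and erase $u$.

For move (a), factor $P$ over the reals. For a factor $a+b\lambda$, set $u=\mathsf Jv$ and replace $v$ by $av+bu$. For a factor $a+b\lambda+\lambda^2$, compute successively

$$
u=\mathsf Jv,\qquad v_1=v+u,\qquad u_1=(b-a-1)u+\mathsf Jv_1,\qquad av_1+u_1=(a+b\mathsf J+\mathsf J^2)v .
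$$

Erase the first register after each factor. ∎

## S2. Response to a fresh seed

Sections S2–S6 take place in the model of Section 3.1. Fix a seeded program, and let $\mathcal O$ be the $\sigma$-field generated by its seeds and its Gaussians $\Lambda x_j$. Let $\tau$ be an unused seed. Let $\mathcal K$ be the closed span of the vectors

$$
f_k\Lambda f_{k-1}\cdots\Lambda f_0\tau,\qquad k\ge0,\quad f_j\in L^\infty(\mathcal O),
$$

where functions act by multiplication.

**Lemma 2.**

*(i) $\mathcal K$ is orthogonal to $L^2(\mathcal O)$, and $\Lambda\mathcal K$ is independent of $(\mathcal O,\tau)$. For $f\in L^\infty(\mathcal O)$ and $x\in\mathcal K$,*

$$
\Lambda^*f\tau=0,\qquad\Lambda^*f\Lambda x=(\mathbb Ef)\,x.\tag{S1}
$$

*(ii) Let $\mathcal A$ be the norm-closed algebra of operators on $\mathcal K$ generated by $\mathsf J$ and $L^\infty(\mathcal O)$. Then $\operatorname{tr}R=\langle\tau,R\tau\rangle$ is a trace on $\mathcal A$, under which $\mathsf J$ has the semicircle law. For $R,Y\in\mathcal A$,*

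$$
\|YR\tau\|\le\|R\|\,\|Y\tau\|,\qquad\|R\tau\|_4\le2\|R\|.\tag{S2}
$$

*(iii) Let $v\in L^\infty(\mathcal O)$ with $\mathbb Ev^2=1$, and let $K\ge1$ be an integer. There is $R\in\mathcal A$ with $\|R\|\le K^{3/2}\|v\|_\infty$ such that $w=R\tau$ is $v$ times a unit-norm variable independent of $\mathcal O$, and $\langle w,\mathsf Jw\rangle=2(1-1/K)\,\mathbb Ev$.*

*Proof.* (i) The vector $f\tau$ is orthogonal to both $L^2(\mathcal O)$ and $\mathcal G$. If $x\perp L^2(\mathcal O)$, the Gaussian $\Lambda x$ is orthogonal to all $\Lambda x_j$. It is therefore independent of $(\mathcal O,\tau)$, so $f\Lambda x\perp L^2(\mathcal O)$. Induction proves the first two claims. The projection of $f\Lambda x$ on $\mathcal G$ is $(\mathbb Ef)\Lambda x$, which gives Eq. (S1). In particular $\mathcal K$ is invariant under $\Lambda$ and $\Lambda^*$.

(ii) Expand $\operatorname{tr}(f_0\mathsf Jf_1\cdots\mathsf Jf_k)$ using $\mathsf J=\Lambda+\Lambda^*$ and Eq. (S1). The result is the usual sum over noncrossing pairings of the letters $\mathsf J$ [22]. With the word written on a circle, each region cut out by the pairing contributes the expectation of the product of the $f_j$ on its boundary. This is cyclically invariant. For $f_j=1$ it gives the Catalan numbers, which are the even semicircle moments.

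The trace property gives

$$
\|YR\tau\|^2=\operatorname{tr}(YRR^*Y^*)\le\|R\|^2\operatorname{tr}(Y^*Y).
$$

For $R$ a polynomial in the generators, conditionally on $\mathcal O$ the variable $R\tau$ is a multiple of $\tau$ plus an independent centered Gaussian. Taking $Y=f$ shows that its conditional variance is at most $\|R\|^2$. Since $\mathbb E\tau^4\le3$, its fourth moment is at most $3\|R\|^4$. The bound passes to norm limits by Fatou's lemma.

(iii) By Eq. (S1), $V=v\Lambda$ is an isometry on $\mathcal K$. As in the Haagerup-type inequality for free Wick products [23], set

$$
R_k=\sum_{j=0}^kV^jv\,(V^*)^{k-j},\qquad\text{so that}\quad\|R_k\|\le(k+1)\|v\|_\infty .
$$

Equation (S1) gives $R_{k+1}=v\mathsf JR_k-(\mathbb Ev)\,vR_{k-1}$, with $R_0=v$ and $R_{-1}=0$. Thus $R_k\in\mathcal A$.

Since $V^*\tau=0$, we have $R_k\tau=vg_k$ with $g_k=(\Lambda v)^k\tau$. By (i), the $g_k$ are orthonormal and jointly independent of $\mathcal O$. Take $R=K^{-1/2}\sum_{k<K}R_k$. Then $\Lambda w=K^{-1/2}\sum_{k<K}g_{k+1}$, so $\langle w,\Lambda w\rangle=(1-1/K)\,\mathbb Ev$. ∎

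## S3. Removing the seeds

VIRAL receives no noise, but a sine of high frequency can replace it.

**Lemma 3.** *Let $A$ be a nonconstant polynomial in $\mathsf J$. Consider finitely many steps of*

$$
h_0=\mathsf J1,\qquad h_{n+1}=A\,[\,O_n(h_n)+\sigma_n\tau_n\,],\tag{S3}
$$

*with sine sums $O_n$, distinct seeds $\tau_n$ and $\sigma_n\ne0$, followed by any unseeded program steps. For suitable $\Gamma_n$, replacing each $\tau_n$ by $\sqrt2\sin(\Gamma_nh_n)$ changes the joint law of the variables arbitrarily little in $W_2$.*

*Proof.* Every $h_n$ has a density. Indeed, $h_0=\Lambda1$ is a standard Gaussian. By Lemma 2(i), $A\tau_n$ is a multiple of $\tau_n$ plus a nonzero combination of the orthonormal Gaussians $\Lambda^k\tau_n$, $k\ge1$. These are independent of $\tau_n$ and $AO_n(h_n)$.

We remove the seeds from last to first, so the field preceding the seed being removed still has a density. It suffices to treat the last seed $\tau$ of a program, preceded by a variable $h$ with a density.

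Let $e_i$ be an orthonormal basis for the span of the variables multiplied by $\mathsf J$ before $\tau$ appears. Let $Y$ list the earlier seeds and the Gaussians $G_i=\Lambda e_i$. All earlier variables are fixed functions of $Y$. For bounded $f$ and integers $k\ne0$, the Riemann-Lebesgue lemma gives $\mathbb E[f(Y)e^{ik\Gamma h}]\to0$ as $\Gamma\to\infty$. Hence, with $\tau^\Gamma=\sqrt2\sin(\Gamma h)$, the pair $(Y,\tau^\Gamma)$ converges in law to $(Y,\tau)$.

For a later variable $x$, put $x'=x-\sum_i\langle x,e_i\rangle e_i$. Let $G'_j=\Lambda x_j'$, where $x_j$ runs over the later variables multiplied by $\mathsf J$. The Gaussian vector $G'$ is independent of $(Y,\tau,\tau^\Gamma)$, and its covariances are $\langle x_j',x_l'\rangle$. If $x=f(Y,\tau^\Gamma,G')$, then

$$
\mathsf Jx=\Lambda x'+\sum_i\big(\langle x,e_i\rangle G_i+\langle x,G_i\rangle e_i\big)+\sum_j\mathbb E[\partial_{G_j'}f]\,x_j'.
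$$

The same formula holds with $\tau$ in place of $\tau^\Gamma$.

Each later variable is therefore a $C^1$ Lipschitz function of $(Y,\tau^\Gamma,G')$ that depends on $\Gamma$ only through the earlier coefficients in this formula. The function and its gradient depend continuously on those coefficients, with locally uniform Lipschitz bounds. Every new coefficient or covariance is the expectation of a continuous function of at most quadratic growth. By induction, all of them converge to their values for the true seed. The joint laws and their second moments then converge. ∎

## S4. The rearrangement functional

### The Parisi martingale

Let $\zeta$ minimize the zero-temperature Parisi functional of the SK model. With $W$ a Brownian motion, define

$$
\Phi_t+\tfrac12(\Phi_{xx}+\zeta\Phi_x^2)=0,\quad\Phi(1,x)=|x|,\qquad dX_t=\zeta(t)\Phi_x(t,X_t)\,dt+dW_t,\quad X_0=0 .
$$

Put $M_t=\Phi_x(t,X_t)$ and $a_t=\Phi_{xx}(t,X_t)\ge0$. Then $M_t=\int_0^ta_s\,dW_s\in[-1,1]$, and $(M_t,a_t)$ has the same law as $(-M_t,a_t)$. The process $a$ is continuous and bounded on compact subintervals of $[0,1)$.

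By [15, Theorem 1.3], $\zeta$ is strictly increasing. By [11, Section 6], this implies

$$
\mathbb Ea_t^2=1\quad(0\le t<1),\qquad\int_0^1\mathbb Ea_t\,dt=P_*.\tag{S4}
$$

These identities are also collected in [13, Section 4.1]. We use nothing else about the Parisi solution.

### Smoothing

From now on $\varepsilon$ is sufficiently small, $C$ denotes absolute constants, and $0\le t\le1-\varepsilon$. Let $k$ be a smooth even probability density supported in $[-\varepsilon,\varepsilon]$, with $k\le C/\varepsilon$ and $|k'|\le C/\varepsilon^2$. On $[-1,1]$ define

$$
\mu_t(x)=\frac\varepsilon2+(1-\varepsilon)\,\mathbb E\,k(x-(1-\varepsilon)M_t),\qquad
\rho_t(x)=(1-\varepsilon)^3\,\mathbb E\big[a_t^2\,k(x-(1-\varepsilon)M_t)\big].
$$

Then $\mu_t$ is an even probability density, and its quantile function $Q_t$ is $2/\varepsilon$-Lipschitz. Both $\rho_t$ and $\rho_t'$ vanish at $\pm1$. Itô's formula, Eq. (S4) and the Cauchy-Schwarz inequality give

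$$
\partial_t\mu_t=\tfrac12\rho_t'',\qquad\int\rho_t=(1-\varepsilon)^3,\qquad\int\sqrt{\rho_t\mu_t}\ge(1-\varepsilon)^2\,\mathbb Ea_t.\tag{S5}
$$

Set $U=\sqrt{\rho_t/\mu_t}$. Since $\mu_t\ge\varepsilon/2$, $\rho_t\le C/\varepsilon$ and $|\rho_t'|+|\mu_t'|\le C/\varepsilon^2$,

$$
U^2\le C\varepsilon^{-2},\qquad|U(x)-U(y)|^2\le|U^2(x)-U^2(y)|\le C\varepsilon^{-5}|x-y|.\tag{S6}
$$

### Rearrangement

Let $\eta=\varepsilon^6$, and let $Z$ be an auxiliary independent standard Gaussian. For $h\in L^2$ define

$$
T_h(y)=Q_t\big(\mathbb P(h+\eta Z\le y)\big),\qquad\psi_h(y)=\mathbb E_ZT_h(y+\eta Z),\qquad S_t(h)=\mathbb E\big[(h+\eta Z)\,T_h(h+\eta Z)\big].
$$

The functions $T_h$ and $\psi_h$ are deterministic. They are odd if $h$ has a symmetric law.

The variable $T_h(h+\eta Z)$ has density $\mu_t$. By the rearrangement inequality, $S_t(h)$ is the maximum of $\mathbb E[(h+\eta Z)X]$ over all couplings with $X\sim\mu_t$. Hence $S_t\ge0$, and

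$$
S_t(h')\ge S_t(h)+\langle h'-h,\psi_h(h)\rangle.\tag{S7}
$$

The distribution functions of $h+\eta Z$ and $h'+\eta Z$ differ by at most $\|h-h'\|/\eta$. Differentiating the Gaussian kernel therefore gives

$$
|\psi_h|\le1,\qquad0<\psi_h'\le\eta^{-1},\qquad|\psi_h''|\le\eta^{-2},\qquad\|\psi_h'-\psi_{h'}'\|_\infty\le2\varepsilon^{-13}\|h-h'\|.\tag{S8}
$$

Write $\Psi=\psi_h'(h)$. Call $h$ *unstable at time $t$* if some Borel function $v$ of $h$ satisfies

$$
\mathbb Ev^2=1,\qquad\|v\|_\infty\le\varepsilon^{-2},\qquad\mathbb E[v^2/\Psi]\le3+2\,\mathbb Ev-\varepsilon.\tag{S9}
$$

**Lemma 4.** *The function $t\mapsto S_t(h)$ is $C^1$. There is an absolute constant $C_0$ such that, if $h$ is not unstable at time $t$, then*

$$
\partial_tS_t(h)>b(t):=\tfrac32+\mathbb Ea_t-C_0\varepsilon .
$$

*Proof.* Write $T=T_h$ and $\tilde h=h+\eta Z$. The density of $\tilde h$ is $\mu_t(T)T'$. By Eq. (S5), $\partial_tQ_t=-\rho_t'(Q_t)/(2\mu_t(Q_t))$, which is bounded. Differentiating and integrating by parts,

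$$
2\,\partial_tS_t(h)=-\int y\,\rho_t'(T(y))\,T'(y)\,dy=\int\rho_t(T(y))\,dy=\mathbb E\,\frac{U(T(\tilde h))^2}{T'(\tilde h)} .
$$

Here $\rho_t(Q_t(s))\le C\varepsilon^{-3}\min(s,1-s)$ and $\tilde h$ is integrable. This removes the boundary terms, and gives continuity in $t$ by dominated convergence.

Put $v_0=\mathbb E_ZU(T(\tilde h))$. Since $\Psi=\mathbb E_ZT'(\tilde h)$, the Cauchy-Schwarz inequality gives

$$
2\,\partial_tS_t(h)\ge\mathbb E[v_0^2/\Psi].
$$

By Eqs. (S5) and (S6), $\mathbb Ev_0\ge\mathbb Ea_t-2\varepsilon$ and $0\le v_0\le C/\varepsilon$.

We next show that $\|v_0\|$ is close to one. The function $\Delta(z)=T(h+\eta z)-T(h-\eta z)$ is increasing. Chebyshev's association inequality yields

$$
\eta\Psi=\tfrac12\mathbb E_Z\big[|Z|\,\Delta(|Z|)\big]\ge\tfrac12\,\mathbb E|Z|\;\mathbb E_Z\Delta(|Z|)=\mathbb E|Z|\;\mathbb E_Z|T(\tilde h)-T(h)| .
$$

By Eq. (S6), therefore,

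$$
\operatorname{Var}_ZU(T(\tilde h))\le C\min(\varepsilon\Psi,\ \varepsilon^{-2}).
$$

If $\mathbb P(\Psi>1)\ge\varepsilon^3$, the normalized indicator of $\{\Psi>1\}$ satisfies Eq. (S9). As $h$ is not unstable, this probability is below $\varepsilon^3$. The expected variance is thus at most $C\varepsilon$, and Eq. (S5) gives $1-C\varepsilon\le\|v_0\|^2\le1$.

Now $v=v_0/\|v_0\|$ meets the first two conditions in Eq. (S9), so it violates the third. Hence $\mathbb E[v_0^2/\Psi]>3+2\,\mathbb Ea_t-C\varepsilon$. ∎

## S5. Escape from unstable states

Fix the parameters

$$
D=\lceil\varepsilon^{-20}\rceil,\qquad n_*=\lceil\varepsilon^{-2}\rceil,\qquad r=\varepsilon^{78},\qquad\sigma=\varepsilon^{80},\qquad\nu=\varepsilon^{104},
$$

and define

$$
\Pi=1-(1-\mathsf J^2/4)^D,\qquad A=\Pi\,(\mathsf J+3),\qquad F_t(m)=S_t(Am)-\tfrac12\langle m,Am\rangle .
$$

Then $0\le\Pi\le1$ and $0\le A\le5$. Both polynomials are divisible by $\mathsf J^2$, as move (b) requires.

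If $h=Am$ and $m'=\psi_h(h)+e$, then Eq. (S7) gives

$$
F_t(m')-F_t(m)\ge\tfrac12\|A^{1/2}(m'-m)\|^2-\langle e,A(m'-m)\rangle\ge\tfrac14\|A^{1/2}(m'-m)\|^2-5\|e\|^2.\tag{S10}
$$

**Sine approximation.** If $h$ has a symmetric law and $\|h\|\le10$, there is a sine sum $O_h$ with at most $C\varepsilon^{-214}$ terms such that

$$
\|O_h(h)-\psi_h(h)\|\le\nu .
$$

To see this, take $\ell=60/\nu$ and extend $\psi_h$ from $[-\ell,\ell]$ by reflection to an odd, $4\ell$-periodic, $\eta^{-1}$-Lipschitz function. Jackson's theorem approximates it uniformly within $\nu/2$ using $C\ell/(\eta\nu)$ sines. The event $|h|>\ell$ contributes at most $3\,\mathbb P(|h|>\ell)^{1/2}\le\nu/2$.

**Epochs.** An *epoch* at time $t$ consists of the steps

$$
h_n=Am_n,\qquad m_{n+1}=O_{h_n}(h_n)+\sigma_n\tau_n,\qquad0\le n<n_*,
$$

with unused seeds $\tau_n$, with $\sigma_0=\sigma$, and with $\sigma_n=\nu$ for $n\ge1$.

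The first epoch will start from $\nu$ times a seed. By Eq. (2), all iterates are then odd functions of the seeds and Gaussians, so their laws are symmetric. They also satisfy $\|m_n\|\le2$. The sine approximation is therefore available at every step.

**Lemma 5.** *If $h_0$ is unstable at time $t$, an epoch increases $F_t$ by at least $\varepsilon^{159}$.*

*Proof.* Apply Section S2 with $\tau=\tau_0$ and with $\mathcal O$ generated by the program up to $h_0$. Let $\Psi=\psi_{h_0}'(h_0)$. The linearized iteration is governed by

$$
B=A^{1/2}\Psi A^{1/2},\qquad0\le B\le\eta^{-1}A .
$$

Let $\chi$ be continuous with values in $[0,1]$, equal to $0$ below $1+\varepsilon/80$ and to $1$ above $1+\varepsilon/40$.

*Step 1: the seed excites unstable modes.* Take $v$ from Eq. (S9) and $K=\lceil4/\varepsilon\rceil$. Lemma 2(iii) gives a unit vector $w=R\tau$ with $\|R\|\le\varepsilon^{-4}$ and $\mathbb E[w^2/\Psi]=\mathbb E[v^2/\Psi]$. By Eq. (S2) and the semicircle law,

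$$
\langle w,(\mathsf J+3-A)w\rangle\le5\varepsilon^{-8}\operatorname{tr}(1-\Pi)\le C\varepsilon^{-8}D^{-1/2}\le C\varepsilon^2 .
$$

Thus $\langle w,Aw\rangle\ge3+2\,\mathbb Ev-3\varepsilon/4$.

For $x=A^{1/2}w$, completing the square gives

$$
\langle x,Bx\rangle=\|\Psi^{1/2}Aw\|^2\ge2\langle w,Aw\rangle-\mathbb E[w^2/\Psi].
$$

Hence $\langle x,(B-1)x\rangle\ge\varepsilon/4$ by Eq. (S9).

On the other hand, $B-1\le\varepsilon/40+5\eta^{-1}\chi(B)$ and $\|x\|^2\le5$. Equation (S2) gives $\langle x,\chi(B)x\rangle\le5\varepsilon^{-8}\operatorname{tr}\chi(B)$. Together these imply

$$
\operatorname{tr}\chi(B)\ge\varepsilon^{15}/200.\tag{S11}
$$

*Step 2: the iteration moves.* Put $x_n=A^{1/2}(m_n-m_0)$ and $d_n=h_n-h_0=A^{1/2}x_n$. Suppose, for a contradiction, that $\|x_n\|\le r$ for all $n\le n_*$.

Write $m_{n+1}=\psi_{h_n}(h_n)+e_n$. Then $\|e_0-\sigma\tau\|\le\nu$, and $\|e_n\|\le2\nu$ for $n\ge1$. Define the remainder $q_n$ by

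$$
\psi_{h_n}(h_n)=\psi_{h_n}(h_0)+\Psi d_n+q_n .
$$

By Eq. (S8),

$$
|q_n|\le\eta^{-2}\min(|d_n|,d_n^2)+2\varepsilon^{-13}\|d_n\|\,|d_n|.
$$

Since $\min(|d|,d^2)\le|d|^{3/2}$, we get $\|q_n\|_{4/3}\le C\varepsilon^{-13}r^{3/2}$. The recursion is

$$
x_{n+1}=Bx_n+A^{1/2}\big(\psi_{h_n}(h_0)-m_0\big)+A^{1/2}(q_n+e_n).
$$

Pair it with $w_{n+1}$, where $w_n=\chi(B)B^{-n}A^{1/2}\tau\in\mathcal K$ and $Bw_{n+1}=w_n$. The middle term drops out, because $\psi_{h_n}(h_0)-m_0\in L^2(\mathcal O)$ is orthogonal to $\mathcal K$. By Eq. (S2), $\|A^{1/2}w_{n+1}\|_4\le10$. Summing over $n$ and using Hölder's inequality,

$$
\langle w_{n_*},x_{n_*}\rangle\ge\sigma\operatorname{tr}\big(A\chi(B)B^{-1}\big)-Cn_*\big(\varepsilon^{-13}r^{3/2}+\nu\big).
$$

Since $A\ge\eta B$, the trace is at least $\eta\operatorname{tr}\chi(B)$. By Eq. (S11), the right side is at least $\varepsilon^{101}/200-C\varepsilon^{102}$. The left side is at most $\sqrt5\,r(1+\varepsilon/80)^{-n_*}$, which is exponentially small in $1/\varepsilon$. This is a contradiction.

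*Step 3: motion gives gain.* Some $x_n$ has norm above $r$, so $\sum_n\|x_{n+1}-x_n\|^2\ge r^2/n_*$. By Eq. (S10), the total gain is at least

$$
\frac{r^2}{4n_*}-5\sum_n\|e_n\|^2\ge\frac{\varepsilon^{158}}8-C\varepsilon^{160}\ge\varepsilon^{159}.\qquad∎
$$

## S6. Proof of Theorem 1

**The iteration.** For any $m$, put $h=Am$ and $\bar m=\psi_h(h)$. Then $|\bar m|\le1$ and $S_t(h)\le\langle Am,\bar m\rangle+\eta$. Therefore

$$
F_t(m)\le\tfrac12\langle\bar m,A\bar m\rangle+\eta\le3.\tag{S12}
$$

Start at $t=0$ with $m=\nu\tau$, so that $F_0(m)\ge-\varepsilon$. Keeping $m$ fixed, increase $t$ for as long as $\partial_tS_t(Am)>b(t)$. Stop if $t$ reaches $1-\varepsilon$. Otherwise $Am$ is unstable by Lemma 4, and we run an epoch and repeat. These decisions depend only on laws in the limiting model, so they are deterministic.

The quantity $F_t(m)-\int_0^tb$ does not decrease while $t$ increases. It gains at least $\varepsilon^{159}$ per epoch, and it is at most $3$ because $b\ge0$. The procedure therefore stops after at most $C\varepsilon^{-159}$ epochs. By Eq. (S4), its final state satisfies

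$$
F_{1-\varepsilon}(m)\ge\tfrac32+P_*-C\varepsilon .
$$

**The output.** Combining this with Eq. (S12),

$$
\mathcal E(\bar m)-\tfrac32\big(1-\|\bar m\|^2\big)-\tfrac12\big\langle\bar m,(1-\Pi)(\mathsf J+3)\bar m\big\rangle\ge P_*-C\varepsilon .
$$

The whole iteration has the form of Eq. (S3), with $O_0=0$ and $\sigma_0=\nu$. Lemma 3 and state evolution thus give $\mathcal E(\bar m)\le P_*$. Both subtracted terms are nonnegative, and $\mathsf J+3\ge1$. It follows that

$$
\mathcal E(\bar m)\ge P_*-C\varepsilon,\qquad\|\bar m-\operatorname{sign}\bar m\|^2\le1-\|\bar m\|^2\le C\varepsilon,\qquad\|(1-\Pi)\bar m\|^2\le C\varepsilon .
$$

Hence $z=\sin\big(\tfrac\pi2\Pi\,O_h(h)\big)$ is within $C\sqrt\varepsilon$ of both $\bar m$ and $\operatorname{sign}\bar m$ in $L^2$. So

$$
\mathcal E(z)\ge P_*-C\sqrt\varepsilon,\qquad\mathbb E(1-|z|)^2\le C\varepsilon.\tag{S13}
$$

**The schedule.** Remove the seeds by Lemma 3, which adds one sine per step. Each step is now a move (b) followed by a move (a), at cost at most $C\varepsilon^{-214}$. There are at most $C\varepsilon^{-161}$ steps. By Lemma 1, some VIRAL output of depth at most $C\varepsilon^{-375}$ satisfies Eq. (S13), after enlarging $C$.

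Fix its angles and let $N\to\infty$. State evolution transfers both bounds in Eq. (S13) to the finite system, with probability tending to one. Taking signs changes the energy density by at most $C\|J\|\sqrt\varepsilon$, and $\|J\|\to2$ in probability. Expectations converge too, since $|H|/N\le\|J\|/2$ on the cube.

Choose $\varepsilon$ of order $p^{-1/375}$, pad the schedule with identity layers, and absorb small $p$ into $C$. The bound $e_p\ge-P_*$ holds because $s^z\in[-1,1]^N$. ∎

## S7. Max-Cut: proof of Theorem 2

### On-site functions

Suppose the operator $\mathsf J$ in Lemma 1 is self-adjoint and injective. Let $\mathcal Z$ be the $L^2$ closure of the fields reachable by the moves. It is invariant under the moves, since they are continuous. For every $h\in\mathcal Z$, $\sin h$ is a limit of VIRAL outputs.

The polynomials

$$
\Pi_D=1-(1-\mathsf J^2/\|\mathsf J\|^2)^D
$$

are divisible by $\mathsf J^2$ and tend strongly to the identity. Hence $\omega\in\mathcal Z$, and $\mathcal Z$ is invariant under $h\mapsto O(h)$. By uniqueness of Fourier transforms, sine sums are dense among the odd functions in $L^2$ of any symmetric law. Applying this to the symmetrized law of $h$, we conclude:

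$$
\mathcal Z\text{ contains }\omega\text{ and is invariant under polynomials in }\mathsf J\text{ and bounded odd Borel functions.}\tag{S14}
$$

### The tree

Let $L^2$ consist of the functions of the signs on the rooted $d$-regular tree that are invariant under automorphisms fixing the root. Let $\mathsf J$ sum a function over the neighbors of the root. This operator is bounded and self-adjoint.

It is also injective, by the argument of Ref. [24]. The sums $\Sigma_n$ over spheres of radius $n$ are the orthogonal polynomials of the Kesten-McKay law, evaluated at $\mathsf J$. If $x$ is centered and depends on a ball of radius $R$, then $\langle x,\Sigma_nx\rangle=0$ for $n>2R$. Its spectral measure is thus a polynomial times that law, and has no atom at zero. Such functions and the constants span a dense subspace, and $\mathsf J1=d$. So Eq. (S14) applies.

**Upper bound.** The output $s^z$ is local. It is odd in the signs, because rotation by $\pi$ about the $x$-axis commutes with Eq. (1). Given uniform labels $l_i$, set $\omega_i=\operatorname{sign}l_i$. The variable $\omega_i(2|l_i|-1)$ is uniform on $[-1,1]$ and independent of $\omega$. Therefore $\operatorname{sign}[s_i^z+\omega_i(2|l_i|-1)]$ is an odd local rule with the same expected cut. Hence $c_p(d)\le\mathrm{LOC}_d$.

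**Generating labels.** For the converse, fix an odd rule $f$ of radius $R$ and an odd integer $K$. Put $\ell=\Sigma_n\omega\bmod K$, using symmetric residues. By Eq. (S14), $\ell\in\mathcal Z$. We claim that as $n\to\infty$, the labels $\ell_i$ on any fixed ball become independent and uniform.

Consider a nontrivial character $\exp(2\pi\mathrm i\sum_ia_i\ell_i/K)$. Choose a leaf $i_0$ of the subtree spanned by the support of $a$, or its only vertex. At least $(d-1)^n$ vertices lie at distance $n$ from $i_0$ and farther from the rest of the support. Each contributes a factor $|\cos(2\pi a_{i_0}/K)|<1$ to the modulus of the expectation. The expectation thus tends to zero, which proves the claim.

**Reading a ball.** We use color refinement by sums, as in Ref. [25]. Set $c^0=\ell$ and

$$
c^{j+1}=(1+\vartheta_j\mathsf J)\,f_j(c^j).
$$

Here $f_j$ is odd and maps the finitely many positive values of $c^j$ to rationally independent numbers. The number $\vartheta_j$ lies outside the field they generate. All $c^j$ lie in $\mathcal Z$.

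The value $c_i^{j+1}$ determines $c_i^j$. For each $c>0$, it also determines the number of neighbors of color $c$ minus the number of color $-c$. These decodings commute with negation.

Call a ball *good* if its labels are nonzero and have distinct absolute values. In a good ball, the colors of the neighbors of the root are also nonzero with distinct absolute values, so they are all recovered. By induction, $c^R$ decodes the labeled ball of radius $R$ whenever that ball is good.

Identify the residues with $K$ equal subintervals of $[-1,1]$, and let $f_K$ be the conditional expectation of $f$ given the subintervals of its labels. We have found an odd function $g$ of $c^R$, bounded by one, that equals $f_K$ on good balls. By Eq. (S14), $\sin(\pi g/2)$ is a limit of VIRAL outputs.

Let $n\to\infty$ and then $K\to\infty$. The probability of a good ball tends to one and $f_K\to f$ in $L^2$. The cut fraction therefore tends to that of $f$. ∎

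## S8. Mixed spin glasses: proof of Theorem 3

**The limiting model.** Split $\mathcal G$ into orthogonal infinite-dimensional spaces $\mathcal G_k$. Let $\Lambda_k$ be an isometry from the $(k-1)$-th symmetric tensor power of $L^2$ onto $\mathcal G_k$. Put

$$
G(x)=\sum_kc_k\sqrt k\,\Lambda_kx^{\otimes(k-1)},\qquad\mathsf H(x)=\langle x,G(x)\rangle .
$$

Then $\langle G(x),G(y)\rangle=\xi'(\langle x,y\rangle)$. For $x=f(G(x_1),\dots,G(x_l))$, Gaussian integration by parts gives

$$
\nabla\mathsf H(x)=G(x)+\sum_j\xi''(\langle x,x_j\rangle)\,\mathbb E[\partial_jf]\,x_j .
$$

These are the recursions of [11, Eqs. (3.1)–(3.2)]. By Proposition 3.1 there, state evolution holds for programs with $\nabla\mathsf H$ in place of $\mathsf J$. Energy densities tend to $\mathsf H$, because $H(x)=\int_0^1x\cdot\nabla H(sx)\,ds$ is given exactly by a finite quadrature.

The linear part of $\nabla\mathsf H$ is $\mathsf J=\sqrt2c_2(\Lambda_2+\Lambda_2^*)$. Choose $\Lambda_2$ to be a unilateral shift with initial space $\mathcal G_2^\perp$. Then $\mathsf J$ has absolutely continuous spectrum and is injective. Only this linear part survives the first limit of Section S1, so Lemma 1 and Eq. (S14) still hold.

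**An additional move.** The two layers $(0,\pi/2)$ and $(-\delta b,-\pi/2)$ send $(x,y,z)$ to

$$
(x\cos\vartheta-z\sin\vartheta,\ y,\ z\cos\vartheta+x\sin\vartheta),\qquad\vartheta=\delta b\,\nabla\mathsf H(y).
$$

In the rotor limit this is the kick $v\mapsto v+b\cos\theta\;\nabla\mathsf H(\sin\theta)$. Use it in the echo with $k=1$, add $u$ to $v$, and erase $u$. This gives the continuous move

$$
h\mapsto h+c\,\mathsf N(h),\qquad\mathsf N(h)=\mathsf J^2\big[\cos h\;\nabla\mathsf H(\sin h)\big].
$$

Include it in the definition of $\mathcal Z$.

**Storing several variables.** Call a finite tuple $X$ of variables *accessible* if every square-integrable function of $X$ lies in $\mathcal Z$. The constant $1$ is accessible. Limits in $L^2$ of accessible tuples are accessible, since it suffices to test bounded continuous functions.

Let $X$ be accessible, let $y=f(X)\in L^2$, and let $\mathsf M$ be $\mathsf J$ or $\mathsf N$. We claim that $(X,\mathsf M(y))$ is accessible. By approximation, assume that $X$ takes finitely many values, on which $|f|$ is injective and nonzero. The variable $y+c\,\mathsf M(y)$ lies in $\mathcal Z$. Outside an event whose probability vanishes as $c\to0$, rounding it recovers $y$, and hence $X$ and $\mathsf M(y)$.

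This decoding is defined on small neighborhoods of the values of $y$, which are disjoint from their negatives. Any bounded function of the decoded pair therefore extends to a bounded odd function. Equation (S14) and the limit $c\to0$ prove the claim.

We can thus append $\mathsf N(y)$ to an accessible tuple, and then any polynomial in $\mathsf J$ applied to it. Using the polynomials $\Pi_D/\mathsf J^2$ and letting $D\to\infty$, we can append $\cos y\;\nabla\mathsf H(\sin y)$. This gives $\nabla\mathsf H(x)$ for every function $x$ of $X$ with $|x|\le1/2$. Interpolating the polynomial $s\mapsto\nabla\mathsf H(sx)$ extends this to bounded $x$, and continuity extends it to square-integrable $x$.

By induction, the variables of every program form an accessible tuple. If its output $m$ satisfies $|m|\le1$, then $\arcsin m\in\mathcal Z$, so $m$ is a limit of VIRAL outputs. State evolution, applied jointly to the program and to VIRAL, proves the first assertion.

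The argument allows arbitrary square-integrable nonlinearities. It therefore covers the incremental message passing algorithm of Ref. [11], which starts from a constant vector. When the infimum defining $\mathrm{ALG}$ is attained, the last iterate of that algorithm, clipped to $[-1,1]$, has energy density at least $\mathrm{ALG}-\varepsilon$ for any prescribed $\varepsilon>0$ [11, Theorem 3 and its proof]. This proves the second assertion. ∎
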